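# WHEN DOES ACCELERATED AGGREGATION ACCELERATE? A SHARP AND ASYMMETRIC THRESHOLD WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated Aggregation (AA) is a federated learning rule that adds the previous update to the current one whenever their relative distance is at most a threshold $\tau$. We determine when it saves communication rounds. Applied in place at the server to quadratic losses with condition number $\kappa$, AA has worst-case round complexity $\Theta\big((\sqrt\kappa+(1-\tau)_+\kappa)\log(1/\varepsilon)\big)$ for every $\tau\le 1+c\kappa^{-2/3}$. For $\tau\ge 1+C\kappa^{-2/3}$ it can stall for a number of rounds exponential in the dimension. AA is therefore optimal exactly in a window around $\tau=1$, of width $\Theta(\kappa^{-1/2})$ on the left and $\Theta(\kappa^{-2/3})$ on the right. The choice $\tau=1$ needs no strong convexity constant and keeps the accelerated rate near every nondegenerate minimizer. Acceleration can fail if the clients run the test, if the sum is not stored, or if the Hessian jumps at the minimizer. As a by-product, we prove that frictionless momentum with kinetic-energy restart is accelerated on quadratics, with the sharp dimension-free restart time $\pi/\sqrt\mu$.

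## 1 INTRODUCTION

In federated learning (FL), a server trains a model by exchanging updates with clients that keep their own data (McMahan et al., 2017). Each exchange is expensive, so many methods compare successive updates and exploit their similarity. Lazy aggregation skips an update that is close to the previous one (Chen et al., 2018).

The paper *Bidirectional Communication-Efficient Non-Convex Adaptive Federated Learning* (Anonymous, n.d.), which we call the source, proposes a different response to the same event. Its AA strategy, rule (4) there, is the assignment

$$\mathbf x_t\leftarrow \mathbf x_{t-1}+\mathbf x_t\qquad\text{if}\qquad \|\mathbf x_t-\mathbf x_{t-1}\|\le\tau\|\mathbf x_{t-1}\|, \tag{1}$$

where we write $\tau$ for the source's constant $D/(\alpha S_t)$. The source reports faster training, but its bounds show no speed-up, and its Remark 3.2 leaves a closer analysis open. We ask: **does AA reduce the order of the number of rounds, and for which thresholds?**

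If (1) overwrites $\mathbf x_t$, the sum keeps growing until the test fails. AA is then heavy-ball momentum with no friction and an adaptive restart. We study this mechanism on its own, with exact gradients and full participation, and without the source's AMSGrad step or compression.

**Main contributions**

- We determine the round complexity of in-place server-side AA on quadratics as a function of $\tau$, up to absolute constants. It passes from optimal to infinite at $\tau=1+\Theta(\kappa^{-2/3})$ (Theorems 4.1 and 4.2).
- At $\tau=1$, the accelerated rate extends locally to every loss with a nondegenerate Hessian at the minimizer (Theorem 4.3). A two-dimensional piecewise quadratic shows that smoothness and strong convexity alone do not suffice (Theorem 4.4).
- The two-term version used in the source's algorithms, and the in-place version run by the clients, cannot improve the order of the gradient descent rate for any step size or threshold (Theorem 4.5).
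- For frictionless dynamics on quadratics, we improve the best guarantee we know for kinetic-energy restart by a factor of order $d\kappa$, up to a logarithm (Theorem 4.6).

## 2 RELATED WORK

**Momentum:** Heavy ball attains the $\sqrt\kappa$ rate on quadratics when tuned with the strong convexity constant $\mu$ (Polyak, 1964). Conjugate gradients attains it without $\mu$, and the rate is optimal (Nemirovsky, 1992). Our contribution is to identify when rule (1) attains it. Constant momentum does not accelerate on all smooth strongly convex functions (Goujaud et al., 2025; Hernanz, 2026), although higher smoothness helps (Orvieto, 2026). These results do not cover restarts.

**Adaptive restart:** O'Donoghue & Candès (2015) introduced gradient restart for Nesterov's method, and Su et al. (2016) introduced speed restart. Bao et al. (2026) construct objectives on which gradient restart never fires. Marumo & Takeda (2025) use unit momentum with different restart tests for non-convex problems.

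**Frictionless dynamics:** The closest work restarts $\ddot x=-\nabla f(x)$ when the kinetic energy stops increasing (Teel et al., 2019; Scagliotti & Colli Franzone, 2020). On quadratics, the bound of Teel et al., as stated in Remark 3.8 of the latter paper, gives a contraction factor $(1+1/\kappa)^{-1}$ every $2\pi d/\sqrt\mu$ time units. Scagliotti & Colli Franzone change the criterion to obtain the dimension-free period $32\kappa/\sqrt\mu$ with the same factor. They also prove qualitative convergence of a discrete version. Wang (2024) and Fu & Wibisono (2025) obtain accelerated linear rates with prescribed or random restart times chosen using $\mu$.

**Tools:** Testing a signal with a spectral gap against a function whose transform has one sign is a classical technique (Logan, 1983). The profile $(1-x)_+^2$ in our stalling example comes from Askey (1973). The identity in Lemma E.2 is a form of the conserved Störmer–Verlet energy (Hairer et al., 2006). The piecewise linear map in Appendix B.2, without resets, was studied by Lagarias & Rains (2005).

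**Notation:** $\|\cdot\|$ is the Euclidean norm and $x_+=\max(x,0)$. The letters $c,C$, with or without subscripts, and the constants in $O,\Omega,\Theta$ are positive and absolute.

## 3 PRELIMINARY

We minimize $f(\theta)=\frac1m\sum_{i=1}^mF_i(\theta)$ over $\mathbb R^d$. The client losses $F_i$ are differentiable and may differ arbitrarily. Fix $0<\mu\le L$ and put $\kappa=L/\mu$.

**Assumption 3.1.** (Quadratic Loss). The function $f$ is quadratic and $\mu I\preceq\nabla^2f\preceq LI$.

**Assumption 3.2.** (Nondegenerate Minimizer). There is a point $\theta_*$ with $\nabla f(\theta_*)=0$ at which $\nabla f$ is differentiable, and $\mu I\preceq\nabla^2f(\theta_*)\preceq LI$.

Assumption 3.2 is local and allows $f$ to be non-convex.

### 3.1 THREE VERSIONS OF THE STRATEGY

Let $g_t^i=\eta\nabla F_i(\theta_t)$, and let $g_t=\eta\nabla f(\theta_t)$ be their average.

**Example 1** (two-term). Client $i$ sends $g_t^i+g_{t-1}^i$ if $\|g_t^i-g_{t-1}^i\|\le\tau\|g_{t-1}^i\|$, and $g_t^i$ otherwise. The server subtracts the average message from $\theta_t$. This is how the source's Example 4 uses (1).

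**Example 2** (in place, at the clients). Each client applies (1) to its own updates, overwriting as it goes, and sends the result. The server subtracts the average.

**Example 3** (in place, at the server). The server applies (1), with overwriting, to the averages $g_t$.

## 4 METHODS

### 4.1 SERVER-SIDE ACCELERATED AGGREGATION

Algorithm 1 spells out Example 3. We fix $\eta=1/(25L)$. A smaller step corresponds to a larger value of $L$.

---

**Algorithm 1** Server-side AA

**Input:** initial model $\theta_0$, threshold $\tau\ge0$, step size $\eta=1/(25L)$

1. Set $v_{-1}=0$. For $t=0,1,\dots$, repeat steps 2–4.
2. Collect the client gradients and form $g_t=\eta\nabla f(\theta_t)$.
3. If $\|g_t-v_{t-1}\|\le\tau\|v_{t-1}\|$, set $v_t=v_{t-1}+g_t$. Otherwise *reset*: $v_t=g_t$.
4. Set $\theta_{t+1}=\theta_t-v_t$.

---

### 4.2 CONVERGENCE ANALYSIS FOR QUADRATIC LOSSES

Consider the first $t$ with $\|\nabla f(\theta_t)\|\le\varepsilon\|\nabla f(\theta_0)\|$. Let $\mathcal N(\tau,\kappa,\varepsilon)$ be its supremum over all dimensions, starting points and losses satisfying Assumption 3.1.

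**Theorem 4.1.** *There is $c>0$ such that, for $\kappa\ge100$, $0<\varepsilon\le1/2$ and $0\le\tau\le1+c\kappa^{-2/3}$,*

$$\mathcal N(\tau,\kappa,\varepsilon)=\Theta\Big(\big(\sqrt\kappa+(1-\tau)_+\,\kappa\big)\log\frac1\varepsilon\Big).$$

**Theorem 4.2.** *There are absolute constants $C,c,\varepsilon_0>0$ with the following property. For $\kappa\ge100$, $\tau\ge1+C\kappa^{-2/3}$ and every $d$, some loss on $\mathbb R^d$ satisfying Assumption 3.1 and some start give*

$$\|\nabla f(\theta_t)\|>\varepsilon_0\|\nabla f(\theta_0)\|\qquad\text{for all }t\le\tfrac14\exp\big(c\,d\,\kappa^{-2/3}\big).$$

*In particular, $\mathcal N(\tau,\kappa,\varepsilon)=\infty$ for $\varepsilon\le\varepsilon_0$.*

*Remark* 4.1. The only threshold that accelerates for every $\kappa$ is $\tau=1$. Any fixed $\tau<1$ gains at most a constant factor over gradient descent. Any fixed $\tau>1$ loses all dimension-free guarantees once $\kappa$ is large.

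*Remark* 4.2. Informally, the exponent $2/3$ arises as follows. Suppose the oscillation frequencies fill $[\kappa^{-1/2},\Omega]$. To keep passing, the test needs a margin $\tau-1\gtrsim\Omega^2$ to absorb the size of one step. It also needs $\tau-1\gtrsim1/(\kappa\Omega)$ to absorb the ripple in $\|v_t\|^2$ caused by the missing low frequencies. The two balance at $\Omega=\kappa^{-1/3}$. Lemma E.4(c) proves that no spectrum does better.

**Corollary 4.1.** *Let $\tau=1$ and $\kappa\ge1$. Under Assumption 3.1,*

$$\|\nabla f(\theta_t)\|\le1.01\cdot0.97^{\lfloor t/(5\pi\sqrt\kappa)\rfloor}\,\|\nabla f(\theta_0)\|.$$

*Suppose further that every $F_i$ satisfies Assumption 3.1 and that clients take $K\le\kappa$ local gradient steps of size $1/L$. Let $\Delta_t$ be the average model difference. Then Algorithm 1 with $g_t=-\Delta_t/25$ reduces $\|\Delta_t\|$ by a factor $\varepsilon\le1/2$ in $O(\sqrt{\kappa/K}\log(1/\varepsilon))$ rounds.*

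With local steps the limit is the fixed point of FedAvg, which need not minimize $f$ (Charles & Konečný, 2021).

### 4.3 CONVERGENCE ANALYSIS BEYOND QUADRATICS

**Theorem 4.3.** *Under Assumption 3.2, Algorithm 1 with $\tau=1$, started sufficiently close to $\theta_*$, converges to $\theta_*$ and satisfies*

$$\limsup_{t\to\infty}\|\nabla f(\theta_t)\|^{1/t}\le\exp\Big(-\frac1{800\sqrt\kappa}\Big).$$

*If $f$ is also convex with $L$-Lipschitz gradient, this holds from every start.*

**Theorem 4.4.** *There are $c,C>0$ such that, for $\kappa\ge2C$ and $|\tau-1|\le c$, some piecewise quadratic, $\mu$-strongly convex $f$ on $\mathbb R^2$ with $L$-Lipschitz gradient and some non-stationary start give*

$$\|\nabla f(\theta_t)\|\ge\tfrac12(1-C/\kappa)^t\,\|\nabla f(\theta_0)\|\qquad\text{for all }t.$$

*Remark* 4.3. Theorems 4.1 and 4.2 cover the thresholds with $|\tau-1|>c$. So no threshold makes Algorithm 1 accelerate on the whole smooth strongly convex class.

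### 4.4 THE OTHER TWO VERSIONS

A minimizer is *asymptotically stable* if runs started close enough to it stay arbitrarily close and converge to it.

**Theorem 4.5.** *Let $\kappa\ge100$, and let $\eta>0$ and $\tau\ge0$ be arbitrary. For each of Examples 1 and 2 there are two scalar quadratic client losses, with curvature in $[\mu,L]$ and with average minimized at $0$, for which one of the following holds:*

- *$0$ is not asymptotically stable;*
- *$|\theta_t|\ge(1-18/\kappa)^t|\theta_0|$ for all $t$ and all sufficiently small $\theta_0$.*

*Remark* 4.4. With heterogeneous data, client gradients are nearly constant near the minimizer. A client's test then depends essentially only on the number of rounds since its last reset.

### 4.5 THE CONTINUOUS-TIME LIMIT

**Theorem 4.6.** *Under Assumption 3.1, let $\ddot x=-\nabla f(x)$ with $\dot x(0)=0$ and $\nabla f(x(0))\ne0$. Let $T$ be the first positive zero of $\frac{d}{dt}\|\dot x\|^2$. Then*

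$$T\le\frac\pi{\sqrt\mu},\qquad\|\nabla f(x(T))\|^2\le\tfrac12\|\nabla f(x(0))\|^2.$$

*No constant smaller than $\pi$ is valid for all $d$ and $L$.*

*Remark* 4.5. Restarting at these times reduces the function gap by a factor $\varepsilon$ in time $O(\mu^{-1/2}\log(\kappa/\varepsilon))$. The two earlier bounds in Section 2 give $O(d\kappa\mu^{-1/2}\log(1/\varepsilon))$ and $O(\kappa^2\mu^{-1/2}\log(1/\varepsilon))$.

## 5 CONCLUSION

AA attains the optimal rate on quadratics when the server stores the sum and the threshold lies in a narrow, asymmetric window around one. We located both ends of this window up to constants, and showed that acceleration can fail when the test is moved to the clients or the Hessian is discontinuous. We have not optimized the constants or run experiments. Gradient noise, partial participation, compression and adaptive server steps are not covered.

# Appendix

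## A PROOFS IN SECTION 4.2

**Notation and equations.** Put $F=\eta f$, $\lambda_0=\eta\mu=1/(25\kappa)$ and $\beta=\tau^2-1$. An *epoch* starts at round $0$ or at a reset, and lasts until the next reset. Within an epoch, Algorithm 1 follows the *free run* from the epoch's first point $x_0$:

$$v_{-1}=0,\qquad g_k=\nabla F(x_k),\qquad v_k=v_{k-1}+g_k,\qquad x_{k+1}=x_k-v_k.$$

We assume $g_0\ne0$, since otherwise the method has stopped. Define $E_k=\|v_{k-1}\|^2$, $G_k=\|g_k\|^2$, $D_k=E_{k+1}-E_k$, and

$$s_k=2\langle g_k,v_{k-1}\rangle-G_k=D_k-2G_k,\qquad\sigma_k=s_k+\beta E_k. \tag{A.1}$$

Since $\|g_k-v_{k-1}\|^2=E_k-s_k$, test $k$ passes exactly when $\sigma_k\ge0$. The epoch length $T$ is the first $k\ge1$ with $\sigma_k<0$, and the next epoch starts at $x_T$.

Under Assumption 3.1, write the eigenvalues of $\nabla^2F$ as $\lambda_j=4\sin^2(\omega_j/2)\in[\lambda_0,1/25]$, with $\omega_j\in(0,\pi/2)$. Define $\omega_0$ from $\lambda_0$ in the same way. In the $j$-th eigendirection the free run is

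$$v_{k-1}=\xi_j\sin k\omega_j,\qquad g_k=2\xi_j\sin(\omega_j/2)\cos\big((k+\tfrac12)\omega_j\big) \tag{A.2}$$

for some real $\xi_j$. Indeed, these satisfy $v_k-v_{k-1}=g_k$ and $g_k-g_{k-1}=-\lambda_jv_{k-1}$. With $b_j=\xi_j^2$,

$$E_k=\sum_jb_j\sin^2k\omega_j,\qquad G_k=\sum_jb_j\lambda_j\cos^2\big((k+\tfrac12)\omega_j\big),\qquad D_k=\sum_jb_j\sin\omega_j\sin\big((2k+1)\omega_j\big). \tag{A.3}$$

Because $\cos^2(\omega_j/2)\ge0.99$, we have $\sum_jb_j\lambda_j\le G_0/0.99$. Hence

$$\|g_k\|\le1.01\|g_0\|,\qquad\|g_k-g_{k-1}\|^2\le0.041\,G_0,\qquad E_k\le\frac{G_0}{0.99\lambda_0}. \tag{A.4}$$

### A.1 PROOF OF THEOREM 4.1

**Upper bound for $\tau>1$.** Choose $c$ so that $0<\beta\le\lambda_0^{2/3}/700$. By Lemma E.4(c), every epoch has length at most $15/\sqrt{\lambda_0}$. By (A.4), $\beta\sqrt{E_{T-1}}\le0.01\|g_0\|$, so Lemma E.2 gives $\|g_T\|\le0.98\|g_0\|$. Thus $O(\sqrt\kappa\log(1/\varepsilon))$ rounds suffice.

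**Upper bound for $\tau\le1$.** Here $E_1\le\dots\le E_T$ in each epoch, and

$$\|g_T\|\le0.97\|g_0\|+|\beta|\sqrt{E_T}.$$

For $\beta\ge-1/4$ this follows from Lemma E.2. For $\beta<-1/4$ it follows from (A.4) and $E_T\ge G_0$. Convexity of the square and Lemma E.1 give

$$G_T\le0.97\,G_0+\frac{\beta^2E_T}{0.03}\le0.97\,G_0+240\beta^2\big(F(x_0)-F(x_T)\big).$$

Let $\Gamma_e$ and $\Phi_e$ be the values of $\|\nabla F\|^2$ and $\|\nabla F\|^2+240\beta^2(F-\min F)$ at the start of epoch $e$. Put $M=\lceil1+120\beta^2/\lambda_0\rceil$. Strong convexity gives $\Phi_e\le M\Gamma_e$, so

$$\Phi_{e+1}\le\Phi_e-0.03\,\Gamma_e\le(1-0.03/M)\,\Phi_e.$$

Summing the first inequality over $M$ epochs yields

$$\min_{e\le j<e+M}\Gamma_j\le\frac{\Phi_e}{0.03M}\le34\exp(-0.03e/M)\,\Gamma_0.$$

So $O(M\log(1/\varepsilon))$ epochs suffice. By Lemma E.4(a,b), each has length at most $\min\{\pi/\sqrt{\lambda_0},\,5/|\beta|\}$. The total is $O\big((\lambda_0^{-1/2}+|\beta|/\lambda_0)\log(1/\varepsilon)\big)$, and $|\beta|\le2(1-\tau)$.

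**Lower bounds.** We use the classical Chebyshev bound (Nemirovsky, 1992). For every $t$ there are a symmetric $H$ with spectrum in $[\mu,L]$ and a vector $g\ne0$ such that

$$\|P(H)g\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^t\|g\|$$

for all polynomials $P$ of degree at most $t$ with $P(0)=1$. Whatever the test outcomes, each of $\nabla f(\theta_0),\dots,\nabla f(\theta_t)$ has the form $P(\nabla^2f)\nabla f(\theta_0)$ with such a $P$. Hence $\mathcal N=\Omega(\sqrt\kappa\log(1/\varepsilon))$.

It remains to treat $1-\tau\ge\kappa^{-1/2}$. A passed test implies $\|g_t\|\ge(1-\tau)\|v_{t-1}\|$, so $\|v_t\|\le2\|g_t\|/(1-\tau)$ in every round. For $f(\theta)=\mu\theta^2/2$ this gives

$$|\theta_{t+1}|\ge\Big(1-\frac{2\lambda_0}{1-\tau}\Big)|\theta_t|.$$

The factor is at least $1/2$, so $\mathcal N=\Omega((1-\tau)\kappa\log(1/\varepsilon))$. ∎

### A.2 PROOF OF THEOREM 4.2

Put $\Omega=\kappa^{-1/3}/5$ and $\rho=\omega_0/\Omega$. From $\omega_0\le1.01\sqrt{\lambda_0}$ and $\kappa\ge100$ we get $\rho\le1/2$ and $\Omega\rho^2/2\le3\Omega^2$.

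Draw $X_1,\dots,X_d$ independently and uniformly from $[\rho,1]$. Define a diagonal quadratic and a start through (A.2) by

$$\omega_j=\Omega X_j,\qquad b_j=\frac{1-\rho}{d}\,(1-X_j)^2\,\frac{\omega_j}{\sin\omega_j},\qquad\xi_j=\sqrt{b_j}.$$

The eigenvalues lie in $[\lambda_0,\Omega^2]\subset[\lambda_0,1/25]$. Since $b_j\le2/d$, we have $G_k\le2\Omega^2$ for all $k$. We show that the free run passes every test for a long time. Write $u=(2k+1)\Omega$, with $k\ge1$.

**Case $u<3$.** All angles $(k+\frac12)\omega_j$ are below $\pi/2$. In each coordinate, (A.2) gives $0\le g_k\le g_0\le v_{k-1}$. Thus $s_k\ge0$, and the test passes.

**Case $u\ge3$.** Integration by parts gives

$$\int_0^1x(1-x)^2\sin(ux)\,dx=\frac{2(2u+u\cos u-3\sin u)}{u^4}\ge0.$$

By (A.3), therefore,

$$\mathbb E D_k=\Omega\int_\rho^1x(1-x)^2\sin(ux)\,dx\ge-\frac{\Omega\rho^2}2\ge-3\Omega^2,$$

and so $\mathbb Es_k\ge-7\Omega^2$.

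The integrals $\int_{1/2}^{3/4}\sin^2(yx)\,dx$ for $y\ge1$ and $\int_{1/2}^{3/4}\cos^2(yx)\,dx$ for $y\ge0$ are positive, continuous in $y$, and tend to $1/8$. They are thus bounded away from zero. Since $u\ge3$ implies $k\Omega\ge1$, there is $c_0>0$ with

$$\mathbb EE_k\ge2c_0\quad(u\ge3),\qquad\mathbb EG_k\ge2c_0\Omega^2\quad(\text{all }k).$$

**Concentration.** The quantities $s_k$, $E_k$ and $G_k$ are sums of $d$ independent terms of sizes $O(\Omega/d)$, $O(1/d)$ and $O(\Omega^2/d)$. By Hoeffding's inequality, each of the events

$$s_k<-8\Omega^2\ \ (u\ge3),\qquad E_k<c_0\ \ (u\ge3),\qquad G_k<c_0\Omega^2$$

has probability at most $\exp(-c'd\Omega^2)$. By a union bound, some realization avoids all of them for $1\le k\le\frac14\exp(c'd\Omega^2)$.

For large $C$ we have $\beta\ge8\Omega^2/c_0$, so all these tests pass. The algorithm then follows the free run, on which $G_k/G_0\ge c_0/2$. Take $\varepsilon_0<\sqrt{c_0/2}$. ∎

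### A.3 PROOF OF COROLLARY 4.1

For $\beta=0$, epochs have length at most $5\pi\sqrt\kappa$ by Lemma E.4(a). Each contracts the gradient norm by $0.97$ by Lemma E.2. Bound (A.4) covers the rounds inside an epoch.

With local steps, $\Delta_t=-Q(\theta_t-\theta^\sharp)$ for a fixed point $\theta^\sharp$, where $Q=I-\frac1m\sum_i(I-\nabla^2F_i/L)^K$. This matrix is symmetric, and its spectrum lies in $[1-(1-1/\kappa)^K,1]\subset[K/(2\kappa),1]$. Apply the first part to the quadratic with Hessian $Q$ and minimizer $\theta^\sharp$. ∎

## B PROOFS IN SECTION 4.3

### B.1 PROOF OF THEOREM 4.3

We claim that every epoch starting close enough to $\theta_*$ satisfies

$$T\le\pi/\sqrt{\lambda_0},\qquad\|g_T\|\le0.98\|g_0\|,\qquad\max_{k\le T}\|g_k\|\le2\|g_0\|. \tag{B.1}$$

Suppose not, and take violating starts $x_0^{(n)}\to\theta_*$. Subtract $\theta_*$ and divide each free run by $\|x_0^{(n)}-\theta_*\|$. Along a subsequence the initial directions converge. Since $\nabla F$ is differentiable at $\theta_*$, the rescaled runs converge, for each fixed $k$, to a nonzero free run of the quadratic with Hessian $\nabla^2F(\theta_*)$.

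Passed tests give $\sigma_k\ge0$ in the limit. Lemma E.4(a) therefore forces the first bound in (B.1) for large $n$. Pass to a subsequence on which $T$ is constant. The limit run has $\sigma_k\ge0$ for $1\le k<T$ and $\sigma_T\le0$. By Lemma E.2 and (A.4), it satisfies the other two bounds with constants $0.97$ and $1.01$. So (B.1) holds for large $n$, a contradiction.

Near $\theta_*$, $\|\nabla F(x)\|$ is comparable to $\|x-\theta_*\|$, and an epoch satisfying (B.1) moves at most $2T^2\|g_0\|$. By induction, every epoch of a run started close enough satisfies (B.1). The rate follows from $5\pi/\log(1/0.98)<800$.

Now let $f$ be convex with $L$-Lipschitz gradient. Lemma E.1, applied to epochs and their prefixes, gives $\sum_t\|g_t\|^2<\infty$. By convexity,

$$\|\nabla f(\theta)\|\ge\frac{f(\theta)-f(\theta_*)}{\|\theta-\theta_*\|}.$$

The right side is positive and nondecreasing along rays from $\theta_*$, so it is bounded away from zero outside any ball around $\theta_*$. Hence $\theta_t\to\theta_*$. No epoch is infinite, because all its steps have length at least its initial $\|g_0\|$. So epochs start arbitrarily close to $\theta_*$, and the local result applies. ∎

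### B.2 PROOF OF THEOREM 4.4

Let $q=33$, $\omega=2\pi/q$ and $\lambda=4\sin^2(\omega/2)<0.037$. For a small absolute constant $\delta>0$, define $f=F/\eta$ by

$$F(y,z)=\frac\lambda2y^2+\frac\delta2\,y|y|+\frac{\lambda_0}2z^2.$$

Its curvatures lie in $[\lambda_0,1/25]$ when $\kappa$ is large. We show that the $y$-oscillation gains energy and forces a reset every $O(1)$ rounds.

**Step 1: the free $y$-run grows geometrically.** It obeys

$$y_{k+1}=2\cos\omega\;y_k-y_{k-1}-\delta|y_k|,\qquad y_{-1}=y_0\ne0.$$

Define $\zeta_k=r_ke^{i\phi_k}$ by $y_k=\operatorname{Re}\zeta_k$ and $y_{k-1}=\operatorname{Re}(e^{-i\omega}\zeta_k)$. Then $\phi_0\equiv\pi/q\pmod\pi$. With $\delta'=\delta/\sin\omega$, the recurrence becomes

$$\zeta_{k+1}=e^{i\omega}\zeta_k\big(1+i\delta'e^{-i\phi_k}|\cos\phi_k|\big).$$

Let $h(\phi)=\sum_{j=0}^{q-1}\cos(\phi+j\omega)\,|\cos(\phi+j\omega)|$, a $C^1$ function. Composing $q$ steps and dropping a full turn gives, uniformly in $\phi_k$,

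$$\phi_{k+q}=\phi_k+\delta'h(\phi_k)+O(\delta^2),\qquad\log\frac{r_{k+q}}{r_k}=-\frac{\delta'}2h'(\phi_k)+O(\delta^2). \tag{B.2}$$

The function $h$ is even. Since $q$ is odd, $h(\phi+\pi/q)=-h(\phi)$, and hence $h(\pi/(2q))=0$. No summand changes sign on $|\phi|<\pi/(2q)$. There $h$ is an even combination of $1$, $\cos2\phi$ and $\sin2\phi$, so

$$h(\phi)=a\Big(1-\frac{\cos2\phi}{\cos(\pi/q)}\Big).$$

Here $2a$ is a sum of $q$ signs, so $a\ne0$. Thus all zeros of $h$ are simple, and $h(\phi_0)\ne0$.

Let $\phi_*$ be the first zero of $h$ met from $\phi_0$ in the direction of the sign of $h(\phi_0)$. Then $h'(\phi_*)<0$. Take an interval $J$ centred at $\phi_*$ on which $h'\le h'(\phi_*)/2$. Consider phases between $\phi_0$ and $J$, or in $J$, that lie outside the middle half of $J$. For small $\delta$, (B.2) moves each of them towards $\phi_*$ by $\Theta(\delta)$. So $(\phi_{nq})_n$ enters $J$ and stays there. By (B.2), $r_k/r_0$ then grows geometrically.

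**Step 2: bounds on the test.** Split $\sigma_k=\sigma_k^y+\sigma_k^z$ by coordinates. In the $y$-coordinate, $g_k=\lambda y_k+\delta|y_k|$ and $v_{k-1}=2r_k\sin(\omega/2)\sin(\phi_k-\omega/2)$. Fix $\delta$ small. There is then $c_1\in(0,1)$ such that the following hold for $|\beta|\le c_1/32$.

1. The radius $r_k$ changes by at most a factor $2$ within any $q$ steps.
2. Among any $q$ consecutive indices, one has $\sigma_k^y\le-c_1r_k^2$. To see this, take $\phi_k$ within $\omega$ of $-\pi/4$ modulo $2\pi$.
3. We always have $|\sigma_k^y|\le r_k|y_k|+|\beta|r_k^2$.
4. For $k\le q$ we have $|y_k|\ge c_1r_k$. Indeed, these phases lie within $O(\delta)$ of $(\pi/q)\mathbb Z$, where the cosine does not vanish.

Let $p=\lambda_0|z_0|>0$ and $c_2=\min\{c_1/2,\sqrt{c_1/128}\}$. By Step 1 and item 2, there is an absolute $T_0$ such that $|y_0|\ge c_2p$ implies $\sigma_k^y<-2kp^2$ for some $1\le k\le T_0$.

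For fixed $k$, $\sigma_k^z/p^2\to2k-1$ as $\lambda_0,\beta\to0$. So for large $\kappa$ and small $|\tau-1|$,

$$\tfrac12kp^2\le\sigma_k^z\le2kp^2,\qquad1-2T_0\lambda_0\le\frac{z_k}{z_{k-1}}\le1\qquad(1\le k\le T_0). \tag{B.3}$$

**Step 3: all epochs are short.** Suppose an epoch starts with $|y_0|\ge c_2p$. By Step 2 its length is $T\le T_0$, and the failed test gives $|\sigma_T^y|>Tp^2/2$.

If $T\le q$, item 3 gives $r_T\ge p/2$, and item 4 gives $|y_T|\ge c_2p$.

If $T>q$, apply item 2 to the $q$ passed tests before $T$. With item 1 and (B.3), this gives $r_T^2\le8Tp^2/c_1$. Item 3 then gives $r_T|y_T|\ge Tp^2/4$, so again $|y_T|\ge c_2p$.

Since $|z_T|\le|z_0|$, the next epoch satisfies the same starting condition. Start from $y_0=c_2p$, so that $\|g_0\|\le2p$. Then (B.3) holds in every epoch, and $\|g_t\|\ge(1-2T_0\lambda_0)^tp$ for all $t$. ∎

## C PROOF IN SECTION 4.4

**Example 1.** Take $F_1=F_2=a\theta^2/2$ and $\lambda=\eta a$. Then $\theta_1=(1-\lambda)\theta_0$ and

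$$|\theta_{t+1}|\ge|1-\lambda|\,|\theta_t|-\lambda|\theta_{t-1}|.$$

If $\eta L\ge6$, take $a=L$; induction gives $|\theta_{t+1}|\ge2|\theta_t|$. Otherwise take $a=\mu$, so that $\lambda\le6/\kappa$; induction gives $|\theta_{t+1}|\ge(1-3\lambda)|\theta_t|$.

**Example 2.** Take $F_{1,2}=a\theta^2/2\pm\theta$ and $\lambda=\eta a$. Assume that $0$ is asymptotically stable for every $a\in[\mu,L]$, since otherwise we are done. We may then restrict attention to runs that stay arbitrarily close to $0$.

Until a client resets, the averaged buffer follows the free run. Thus $\theta_k=P_k(\lambda)\theta_0$, where $P_{-1}=P_0=1$ and $P_{k+1}=(2-\lambda)P_k-P_{k-1}$. For $\lambda\ge4$ we have $|P_k|\ge1$. For $\lambda=4\sin^2(\omega/2)<4$,

$$P_k(\lambda)=\frac{\cos((k+\frac12)\omega)}{\cos(\omega/2)}.$$

If $\tau\ge1$, no client resets while $|a\theta|\le1/3$, because each new update has the sign of its buffer and at most twice its size. Since $P_k(\lambda)\not\to0$, this contradicts stability.

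So $\tau<1$. Put $N=\lceil1/(1-\tau)\rceil$. After $k$ accumulations, the ratio in each client's test tends to $(k-1)/k$ as $\theta_0\to0$.

Suppose first that $\tau=(N-1)/N$ with $N\ge2$. At $k=N$, one client passes exactly when $N\theta_N\ge\sum_{k=0}^{N-1}\theta_k$, and the other exactly when the reverse inequality holds. The polynomial $NP_N-\sum_{k=0}^{N-1}P_k$ has degree $N$, so it is nonzero at $\eta a$ for some $a\in[\mu,L]$. Then exactly one client resets. The length of the next step tends to $\eta N/2$ as $\theta_0\to0$, which contradicts stability.

In all remaining cases both clients reset every $N$ rounds, so stability requires $|P_N(\eta a)|<1$ for all $a\in[\mu,L]$. In particular $\eta L<4$. Let $\omega_\mu$ and $\omega_L$ correspond to $\eta\mu$ and $\eta L$. Convexity of $\arcsin$ gives $\omega_\mu\le\omega_L/\sqrt\kappa$.

If $(N+\frac12)\omega_L\ge\pi$, then $[\omega_L/2,\omega_L]$ contains a multiple of $\pi/(N+\frac12)$, at which $|P_N|\ge1$. This is excluded, so $(N+\frac12)\omega_\mu<\pi/\sqrt\kappa$. Hence $1-5/\kappa\le P_k(\eta\mu)\le1$ for $k\le N$, and $a=\mu$ gives $|\theta_t|\ge(1-5/\kappa)^t|\theta_0|$. ∎

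## D PROOF IN SECTION 4.5

Let $\omega_j^2\ge\mu$ be the eigenvalues of $\nabla^2f$, and let $\gamma_j$ be the coordinates of $\nabla f(x(0))$ in an eigenbasis. Then

$$\psi(t):=\frac d{dt}\|\dot x\|^2=\sum_j\frac{\gamma_j^2}{\omega_j}\sin2\omega_jt,\qquad\psi'(t)=4\|\nabla f(x(t))\|^2-2\|\nabla f(x(0))\|^2.$$

For real $N>\pi/\sqrt\mu$ and $\omega\ge\sqrt\mu$,

$$\int_0^N\Big(1-\cos\frac{2\pi t}N\Big)\sin2\omega t\,dt=\sin^2(N\omega)\Big(\frac1\omega-\frac\omega{\omega^2-\pi^2/N^2}\Big)\le0.$$

So $\psi$ cannot be positive on all of $(0,N)$, which proves $T\le\pi/\sqrt\mu$. At the first zero we have $\psi'(T)\le0$, which is the gradient bound.

**Sharpness.** Rescale so that $\mu=1/4$, and fix $0<S<2\pi$. It suffices to find a finite nonnegative combination of the functions $\sin\nu t$, $\nu\ge1$, that is positive on $(0,S]$. Let $\mathcal K$ be the closure of such combinations in $C^1[0,S]$.

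Choose $\nu_1>1$ and $r>0$ with $2\pi/\nu_1>S+r$. Let $\chi$ be the autocorrelation of a sufficiently narrow smooth, even, unimodal bump. Then $\chi$ is supported in $[-r,r]$ and is nonincreasing on $[0,\infty)$. Its Fourier transform $\hat\chi$ is nonnegative, and positive on $[1,\nu_1]$. For each $\nu\in[1,\nu_1]$, Poisson summation gives

$$0\le-\chi'(t)=\frac{\nu^2}\pi\sum_{n\ge1}n\,\hat\chi(n\nu)\sin(n\nu t),\qquad t\in[0,S].$$

Hence $-\chi'\pm\epsilon\sin\nu t\in\mathcal K$ for small $\epsilon>0$. Let $U$ be the linear span of $\{\sin\nu t:\nu\in[1,\nu_1]\}$. By convexity, each $u\in U$ satisfies $-\chi'+\epsilon u\in\mathcal K$ for some $\epsilon>0$.

A continuous functional that annihilates $U$ annihilates $\sin\nu t$ for all $\nu$, by analyticity. It therefore annihilates $t=\lim_{\nu\to0}\sin(\nu t)/\nu$. So $t$ lies in the closure of $U$, and some $u\in U$ has $u'\ge1/2$. The corresponding element of $\mathcal K$ is at least $\epsilon t/2$. A finite nonnegative combination close enough to it in $C^1$ is at least $\epsilon t/4$. ∎

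## E LEMMAS

The notation is that of Appendix A.

**Lemma E.1.** *Let $f$ be convex with $L$-Lipschitz gradient, and let $\beta\le0$. If $T\ge1$ and $\sigma_k\ge0$ for $1\le k<T$, then*

$$F(x_0)-F(x_T)\ge\frac{E_T}7\ge\frac17\sum_{k<T}G_k.$$

*Proof.* We have $D_0=G_0$, and $D_k\ge2G_k$ for $1\le k<T$. This gives the second inequality. For $T=1$ the first is the usual descent lemma.

Let $T\ge2$ and $a_k=\langle g_k,v_{k-1}\rangle$. A passed test gives $G_k\le2a_k$, so $D_k=2a_k+G_k\le4a_k$. By convexity, $F(x_{k-1})-F(x_k)\ge a_k\ge D_k/4$ for $1\le k<T$. By smoothness,

$$F(x_{T-1})-F(x_T)\ge a_{T-1}+G_{T-1}-E_T/50\ge-E_T/50.$$

The total decrease is thus at least $(E_T-E_1)/4-E_T/50$. Since $E_T\ge E_2\ge(2-1/25)^2E_1\ge3E_1$, this is at least $E_T/7$. ∎

**Lemma E.2.** *Under Assumption 3.1, let $\beta\ge-1/4$ and $T\ge1$. If $\sigma_k\ge0$ for $1\le k<T$ and $\sigma_T\le0$, then*

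$$\|g_T\|\le0.97\|g_0\|+|\beta|\sqrt{E_{T-1}}.$$

*Proof.* By (A.4), $\sigma_1=(1+\beta)G_0-\|g_1-g_0\|^2>0$, so $T\ge2$. For every $k\ge1$,

$$s_k-s_{k-1}=4G_{k-1}-\|g_k-g_{k-1}\|^2-2G_0, \tag{E.1}$$

because by (A.2) both sides equal $\sum_jb_j(2\sin^2\omega_j\cos2k\omega_j+2\lambda_j\sin\omega_j\sin2k\omega_j)$.

Use $\sigma_T\le0$, then $E_T=E_{T-1}+s_{T-1}+2G_{T-1}$, then $\sigma_{T-1}\ge0$:

$$s_T-s_{T-1}\le-\beta E_{T-1}-(1+\beta)s_{T-1}-2\beta G_{T-1}\le\beta^2E_{T-1}-2\beta G_{T-1}.$$

With (E.1) and (A.4), this gives $3.5\,G_{T-1}\le2.041\,G_0+\beta^2E_{T-1}$. Hence $\|g_{T-1}\|\le0.764\|g_0\|+|\beta|\sqrt{E_{T-1}}$. Finally, $\|g_T-g_{T-1}\|\le0.203\|g_0\|$. ∎

**Lemma E.3.** *Let $N\ge2$ be an integer and $\pi/N<\omega\le\pi/2$. Let $t,u$ range over $\{\frac12,\frac32,\dots\}$.*

*(a) The positive weights $w_u=1-\cos(2\pi u/N)$, $u<N$, satisfy $\sum_uw_u\sin2u\omega\le0$.*

*(b) There are weights $W_t\in[0,1]$, depending only on $N$, such that $W_t\ge t/N$ for $t<N$, $W_t=0$ for $t>3N$, and $\sum_tW_t\sin2t\omega\le0$.*

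*Proof.* (a) Since $\sum_{u<N}\sin2u\omega=\sin^2(N\omega)/\sin\omega$, the sum equals

$$\sin^2(N\omega)\Big[\csc\omega-\tfrac12\csc\big(\omega+\tfrac\pi N\big)-\tfrac12\csc\big(\omega-\tfrac\pi N\big)\Big].$$

This is nonpositive because $\csc$ is convex on $(0,\pi)$.

(b) Put $\Lambda_n=(2N-|n|)_+$ for integers $n$, and

$$W_t=\frac1{N^2}\sum_{u<N}w_u(\Lambda_{t-u}-\Lambda_{t+u}).$$

We have $0\le\Lambda_{t-u}-\Lambda_{t+u}\le2u$, and $\sum_uuw_u=N^2/2$. So $0\le W_t\le1$. For $t<N$ the difference equals $2\min(t,u)\ge2tu/N$, so $W_t\ge t/N$. For $t>3N$ it vanishes.

The odd extension of $N^2W$ is the convolution of $\Lambda$ with the odd extension of $w$. Therefore

$$N^2\sum_tW_t\sin2t\omega=\frac{\sin^2(2N\omega)}{\sin^2\omega}\sum_uw_u\sin2u\omega\le0.\qquad∎$$

**Lemma E.4.** *Under Assumption 3.1, suppose that $\sigma_k\ge0$ for $1\le k<T$.*

*(a) If $\beta\le0$, then $T\le\pi/\sqrt{\lambda_0}$.*

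*(b) If $\beta<0$, then $T\le5/|\beta|$.*

*(c) If $0<\beta\le\lambda_0^{2/3}/700$, then $T\le15/\sqrt{\lambda_0}$.*

*Proof.* (a) Here $D_0>0$ and $D_k\ge0$ for $k<T$. Suppose $T>\pi/\sqrt{\lambda_0}$. Every frequency satisfies $\omega_j\ge\sqrt{\lambda_0}>\pi/T$. Lemma E.3(a) with $N=T$ and (A.3) give $\sum_{k<T}w_{k+1/2}D_k\le0$, a contradiction.

(b) Passed tests give $E_{k+1}\ge(1+|\beta|)E_k\ge2^{|\beta|}E_k$. Also $E_{2n}\le4E_n$, by (A.3) and $|\sin2x|\le2|\sin x|$. So $n=\lfloor T/2\rfloor$ satisfies $n\le2/|\beta|$, and $T\le2n+1\le5/|\beta|$.

(c) Let $N=\lceil4/\sin\omega_0\rceil\le5/\sqrt{\lambda_0}$, so that $N\omega_j\ge N\sin\omega_j\ge4$ for every $j$. Suppose $T\ge3N$. Put $B=\sum_jb_j$ and $R_k=D_k+\beta B$.

Since $E_k\le B$, the passed tests and $D_0=G_0$ give $R_k\ge G_k\ge0$ for $0\le k<3N$. Lemma E.3(b) and (A.3) give $\sum_kW_{k+1/2}D_k\le0$. Hence

$$\sum_{k<N}(k+\tfrac12)R_k\le N\sum_{k<3N}W_{k+1/2}R_k\le3N^2\beta B. \tag{E.2}$$

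We use (E.2) twice: first to show that the frequencies are small on average, then to limit the later growth of $E_k$.

The partial sums of $\cos((2k+1)\omega_j)$ are bounded in absolute value by $1/(2\sin\omega_j)$. Summation by parts gives

$$\sum_{k<N}(k+\tfrac12)\cos^2\big((k+\tfrac12)\omega_j\big)\ge\frac{N^2}4-\frac N{2\sin\omega_j}\ge\frac{N^2}8.$$

Since $R_k\ge G_k$, (A.3) and (E.2) yield $\sum_jb_j\lambda_j\le24\beta B$. As $\sin^2k\omega_j\le k^2\sin^2\omega_j\le k^2\lambda_j$, we obtain

$$E_k\le24\beta k^2B\qquad\text{for all }k. \tag{E.3}$$

Let $n=\lfloor N^{2/3}\rfloor$. Use (E.3) up to index $n$, and $D_k\le R_k$ with (E.2) beyond it. For every $k\le N$,

$$E_k\le24\beta n^2B+\frac{3N^2\beta B}{n+\frac12}\le30\beta N^{4/3}B\le\frac{30\cdot5^{4/3}}{700}\,B<\frac38B.$$

On the other hand, $|\sum_{k=1}^N\cos2k\omega_j|\le1/\sin\omega_j\le N/4$, so (A.3) gives $\frac1N\sum_{k=1}^NE_k\ge\frac38B$. This contradiction shows that $T<3N\le15/\sqrt{\lambda_0}$. ∎
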